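# Minimax Estimation and Inference in Semi-parametric Multitask Learning with Unlabeled Nuisance Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a cluster of $m$ partially linear tasks that share a target coefficient, have of order $n$ observations each, and differ in the smoothness of their nuisance functions. Recovering the cluster does not reveal which of its members have rough nuisances, and we ask what this missing information costs. For Hölder exponents $s_1,\dots,s_m$ in dimension $d$, we show that the pooled rate $(mn)^{-1/2}$ is attainable if and only if
$$\sum_{j=1}^m\min\{1,\;n^{1/2-2s_j/d}\}=O(\sqrt m).$$
A screened pooling estimator attains it without knowing the exponents. When the sum is $o(\sqrt m)$, a version of this estimator matches an oracle that knows every nuisance function and gives valid confidence intervals. Beyond the threshold we determine the minimax rate up to a logarithmic factor, for every list of exponents away from a breakdown point at the median. In particular, adding correctly specified tasks with the correct coefficient can raise the minimax risk polynomially. The lower bound uses a martingale of partially linear models whose apparent coefficient changes with the resolution.

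## 1 Introduction

Multitask learning reduces variance by pooling tasks that share a parameter. In semiparametric problems each task also contributes a bias, which comes from its nuisance functions and need not average out. Consider hospitals with the same treatment effect. Confounding may depend smoothly on the covariates in most of them and irregularly in a few. An analyst who knew the irregular hospitals would downweight them, but this knowledge is rarely available.

For a single task, the role of nuisance smoothness is well understood. Double machine learning makes the bias second order (Chernozhukov et al., 2018), and its black-box theory has been sharpened by Gu et al. (2026) and Hu and Simchi-Levi (2026). With Hölder-$s$ nuisances and a known design, second-order estimators reach the root-$n$ rate exactly when $s\ge d/4$ (Robins et al., 2008, 2009). Not knowing $s$ costs only a logarithmic factor (Liu et al., 2021).

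For many tasks, Chen and Mukherjee (2026) combine orthogonal losses with adaptive fusion to recover latent clusters and estimate each cluster's target at the pooled rate. Their nuisances may differ in smoothness, but their guarantee is governed by the worst task in the cluster. Robust multitask methods tolerate outlying tasks in parametric models (Duan and Wang, 2023; Tian et al., 2026). The closest work on unlabeled bias concerns the Gaussian mean-shift model, where about $\sqrt m$ shifted observations out of $m$ can be tolerated at no cost (Carpentier et al., 2021; Kotekal and Gao, 2025). In multitask classification, not knowing the ranking of the sources is costly (Hanneke and Kpotufe, 2022; Hanneke and Xu, 2026). These results do not settle our question. Every task here has the correct target, and its bias can be reduced at the price of variance by working at a finer resolution.

**Our Contribution.** We ask how much nuisance roughness a correctly recovered cluster can absorb when its rough members are not identified.

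- We give a necessary and sufficient condition for the pooled rate, with no logarithmic gap. One estimator attains that rate whenever it is attainable.
- We bound the minimax risk for an arbitrary list of exponents. The bounds agree up to a logarithmic factor away from the breakdown point, and can be polynomially larger than the risk with labeled exponents.
- We prove an oracle expansion and a studentized central limit theorem. They allow $m\gg n$ and tasks for which root-$n$ estimation is impossible.
- We show that beyond the threshold, not knowing the list of exponents can cost a further polynomial factor.

**Notations.** Write $[m]=\{1,\dots,m\}$ and $N=mn$. Constants $c,C>0$ depend only on the quantities $d,\bar s,c_0,C_0,\kappa$ introduced below, and $\lesssim,\asymp$ hide such constants. For $s>0$, the class $\mathcal H^s$ consists of functions on $[0,1]^d$ whose derivatives up to order $\lceil s\rceil-1$ are bounded by one, with those of top order Hölder of exponent $s-\lceil s\rceil+1$ and constant one. The class $\mathcal H^0$ consists of all measurable functions bounded by one.

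## 2 Method: Screened Pooling of Orthogonal Scores

### 2.1 Problem Setup

We work within one cluster and return to clustering in Remark 3.9. The tasks are independent. Task $j\in[m]$ has $2n\ge4$ independent copies of $(X,T,Y)$, split into halves $\mathcal D_{j,1}$ and $\mathcal D_{j,2}$, with
$$T=h_j(X)+\nu,\qquad Y=\theta T+g_j(X)+\varepsilon,\qquad \mathbb E[\nu\mid X]=\mathbb E[\varepsilon\mid T,X]=0. \tag{1}$$
The target $\theta\in[-1,1]$ is common to all tasks. The nuisances and the noise laws are task-specific.

**Scores at resolution $k$.** For $k\in\mathcal G=\{2^{id}:i\ge0\}$, divide $[0,1]^d$ into $k$ equal cubes. Let $\Pi_k$ be the $L^2$ projection onto piecewise polynomials of degree less than $\lceil\bar s\rceil$, where $\bar s>0$ bounds the smoothness, and let $K_k$ be its kernel. On either half of task $j$, compute
$$\hat A_j=\frac1{n(n-1)}\sum_{i<i'}K_k(X_i,X_{i'})(T_i-T_{i'})(Y_i-Y_{i'}).$$
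Define $\hat V_j$ in the same way with $T$ in place of $Y$. The score $\hat A_j-\theta\hat V_j$ is a pairwise-difference version of the second-order scores of Robins et al. (2008). Its standard deviation is at most of order
$$\sigma(k)=\sqrt{k\vee n}\,/\,n .$$

### 2.2 Two-Stage Screened Estimator

The inputs are a resolution $k$ and a width $\lambda\ge1$. The constant $c_0$ is the variance bound in Assumption 3.1.

**Stage 1: Screening.** From the first halves, compute
$$\hat\theta_j^{\rm init}=\frac{\hat A_j}{\hat V_j\vee c_0},\qquad \tilde\theta=\operatorname{median}_j\hat\theta_j^{\rm init},\qquad w_j=\mathbf 1\{|\hat\theta_j^{\rm init}-\tilde\theta|\le\lambda\sigma(k)\}.$$

**Stage 2: Pooling.** From the second halves, compute
$$\frac{\sum_jw_j\hat A_j}{\big(\sum_jw_j\hat V_j\big)\vee(c_0m/4)}.$$
The estimator $\hat\theta$ is the projection of this ratio onto $[\tilde\theta-\lambda\sigma(k),\,\tilde\theta+\lambda\sigma(k)]$.

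Because the screening is independent of the averaged noise, skewed errors create no selection bias.

**Choice of tuning parameters.** Let $\mathcal G_n=\mathcal G\cap[n,\infty)$. The *default* choice is $k=\min\mathcal G_n$ and a large constant $\lambda$. It does not use the smoothness of any individual task.

## 3 Theoretical Analysis

**Assumption 3.1 (Design and moments).** In every task, $X$ is uniform on $[0,1]^d$, and
$$\mathbb E[T^8+Y^8\mid X]\le C_0,\qquad \mathbb E[\nu^2\mid X]\ge c_0,\qquad \mathbb E[\varepsilon^2\mid T,X]\ge c_0,$$
where $C_0\ge2$ and $0<c_0\le1/2$.

**Assumption 3.2 (Nuisance regularity).** There are a *profile* $\mathbf s=(s_1\le\dots\le s_m)$ in $[0,\bar s]^m$ and a permutation $\varpi$ of $[m]$ such that $h_j,g_j\in\mathcal H^{s_{\varpi(j)}}$ for all $j$.

Let $\mathcal U(\mathbf s)$ be the class of joint laws satisfying (1) and both assumptions for some $\varpi$. Let $\mathcal L(\mathbf s)$ be the subclass in which $\varpi$ is the identity. We call these the unlabeled and labeled classes. The minimax risk of a class $\mathcal C$ is
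$$\mathfrak R(\mathcal C)=\inf\Big\{r:\ \text{some estimator satisfies }\sup_{\mathcal C}\Pr(|\hat\theta-\theta|>r)\le 1/10\Big\}.$$

**Discussion of assumptions.** We do not require any nuisance to be estimable at rate $n^{-1/4}$. The model is correctly specified in every task, including in the lower bounds, which use binary $T$ and $Y$. Remark 3.8 relaxes the uniform design.

We begin with the labeled class as a benchmark. The result extends the single-task calculation of Robins et al. (2009) and says that information adds across tasks.

**Proposition 3.3 (Labeled Benchmark).** For $0<r<1$, let $I_j(r)=\min\{nr^2,\,n^2r^{2+d/(2s_j)}\}$, with $I_j=0$ if $s_j=0$. Then
$$\mathfrak R(\mathcal L(\mathbf s))\asymp r_{\rm lab}:=\sup\Big\{r\in(0,1):\sum_jI_j(r)\le1\Big\}.$$

With labels, a rough task never hurts, and a constant fraction of sufficiently smooth tasks secures the pooled rate. For the unlabeled class, define
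$$b_j(k)=k^{-2s_j/d},\qquad M(k)=\frac1m\sum_{j=1}^m\min\{b_j(k),\sigma(k)\},$$
$$R_u=\min_{k\in\mathcal G_n}\Big\{\frac{\sigma(k)}{\sqrt m}+M(k)+b_{\lceil um\rceil}(k)\Big\}. \tag{2}$$

**Theorem 3.4 (Minimax Rate).** Fix $\kappa\in(0,1/4)$. For all $m\ge m_0(\kappa)$, all $n\ge2$ and every profile,
$$\frac{c\,R_{1/2+\kappa}}{\log^7(2+NR_{1/2+\kappa}^2)}\ \le\ \mathfrak R(\mathcal U(\mathbf s))\ \le\ C\,R_{1/2-\kappa}.$$
The upper bound is attained by $\hat\theta$, with a constant $\lambda$ and the minimizing $k$ in $R_{1/2-\kappa}$.

The three terms in (2) are the pooled noise, the average bias that can survive screening, and the bias of a median task. One common resolution suffices for all tasks.

We have $R_{1/2-\kappa}=R_{1/2+\kappa}$ if the two quantiles of the profile coincide. We have $R_{1/2-\kappa}\asymp R_{1/2+\kappa}$ whenever $s_{\lceil(1/2-\kappa)m\rceil}\ge d/4$, that is, whenever a clear majority of tasks are individually root-$n$ estimable. In that case the third term is at most $\sigma(k)$, and hence at most $4M(k)$. The slack $\kappa$ reflects a real jump in the risk when rough tasks become the majority; see Section 4.

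The logarithm depends only on the ratio of the rate to $N^{-1/2}$, which yields an exact criterion. Put
$$c_j=\min\{1,n^{1/2-2s_j/d}\}\quad(j\in[m]),\qquad \Gamma=\sum_{j=1}^m c_j .$$

**Corollary 3.5 (Pooled Rate).** Along any sequence with $m\to\infty$,
$$\mathfrak R(\mathcal U(\mathbf s))=O(N^{-1/2})\quad\Longleftrightarrow\quad\Gamma=O(\sqrt m).$$
In that case the default estimator attains the rate.

Task $j$ therefore spends $c_j$ out of a budget of order $\sqrt m$. When a vanishing share of the budget is spent, inference is as accurate as if the nuisances were known.

**Theorem 3.6 (Asymptotic Normality).** Let $m,n\to\infty$ and $\Gamma=o(\sqrt m)$. Choose $\lambda\to\infty$ with $\lambda\le n$ and $\lambda^{2+2\bar s/d}\,\Gamma=o(\sqrt m)$, and choose $k\asymp n/\lambda$ in $\mathcal G$. Along any sequence of laws in $\mathcal U(\mathbf s)$,
$$\sqrt N(\hat\theta-\theta)=\frac1{\Psi\sqrt N}\sum_{j}\sum_{i\in\mathcal D_{j,2}}\nu_{ji}\varepsilon_{ji}+o_p(1),\qquad \Psi=\frac1m\sum_j\mathbb E\nu_{j1}^2 .$$
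Moreover, with all scores computed on the second halves,
$$\frac{\hat\theta-\theta}{\widehat{\rm SE}}\Longrightarrow\mathcal N(0,1),\qquad \widehat{\rm SE}^2=\frac{\sum_jw_j(\hat A_j-\hat\theta\hat V_j)^2}{(\sum_jw_j\hat V_j)^2}.$$

The expansion is that of pooled residual-on-residual regression on the second halves, using the true nuisances. With rate-optimal nuisance learners, the normality condition of Chen and Mukherjee (2026) reads
$$\sqrt m\,n^{1/2-2s_1/(2s_1+d)}\to0 .$$
This forces $s_j>d/2$ in every task and $m=o(n)$. Theorem 3.6 allows $o(\sqrt m)$ tasks with no smoothness at all. When all exponents equal $s>d/4$, it allows $m=o(n^{4s/d-1})$.

Beyond the threshold, the best resolution depends on the profile. No method can remove this dependence in general.

**Theorem 3.7 (No Adaptation Beyond the Threshold).** Let $m=n$ be large and $\bar s\ge d/4$. Let all entries of $\mathbf s$ equal $d/8$. Let $\mathbf s'$ have $\lceil m/4\rceil$ entries equal to $0$ and the rest equal to $d/4$. Then
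$$\mathfrak R(\mathcal U(\mathbf s))\vee\mathfrak R(\mathcal U(\mathbf s'))\lesssim n^{-1/2},\qquad \mathfrak R\big(\mathcal U(\mathbf s)\cup\mathcal U(\mathbf s')\big)\gtrsim n^{-5/12}.$$

Liu and Gao (2019) found a related conflict between unknown smoothness and unknown contamination in density estimation.

**Remark 3.8 (Unknown designs).** Suppose the covariate densities are unknown, task-specific and bounded by $C_0$. The equivalence in Corollary 3.5 still holds for every $\bar s$, and Theorem 3.4 still holds when $\bar s\le1$. Appendix F gives the proof.

**Remark 3.9 (Latent clusters).** The lower bounds hold even if the clustering is revealed. The upper bounds apply to a recovered cluster on the event that it equals the true one. Exact recovery is possible when the separation is fixed, $s_1$ is bounded away from zero and $\log m=o(n)$. To see this, split each first half into $C\log m$ blocks, compute a pilot on each block with $k$ comparable to the block size, and take the median. By Lemma B.1 and a union bound these medians are uniformly consistent, so thresholding their differences recovers the clusters.

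## 4 Examples

We evaluate (2) in two cases, with $\kappa=1/10$.

**Smooth tasks mixed with rough tasks.** Let a fraction $\pi$ of the tasks have exponent $s$. Let the others have exponent $\bar s$, where $n^{-2\bar s/d}\le N^{-1/2}$. Minimizing over $k$ gives the following orders, with unlabeled risks stated up to the logarithm in Theorem 3.4.

| Information | Rough fraction | Risk |
|---|---|---|
| Labeled | $\pi\le 9/10$ | $N^{-1/2}$ |
| Unlabeled | $\pi\le1/3$ | $N^{-1/2}+\min\{\pi n^{-1/2},\ \pi^{d/(4s+d)}(mn^2)^{-2s/(4s+d)}\}$ |
| Unlabeled | $\pi\ge2/3$ | $N^{-1/2}+(mn^2)^{-2s/(4s+d)}$ |

Take $m=n$, $s=d/8$ and $\pi=1/4$. The smooth tasks alone give risk $n^{-1}$. Once the rough tasks are mixed in, the risk is $n^{-1/2}$ up to logarithms, which is the rate of a single smooth task. Every added task has the correct coefficient, yet the whole polynomial gain from pooling is lost.

**Moderately smooth tasks mixed with unrestricted tasks.** Let a fraction $\pi\le1/3$ have exponent $0$ and the others exponent $s$, with $\pi\ge m^{-1/2}\vee n^{-4s/d}$. The rate is
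$$\pi n^{-1/2}+(\pi/n)^{4s/(4s+d)}.$$
This is the rate of a homogeneous cluster of $\pi^{-2}$ tasks, however large $m$ is. The first term is familiar from parametric contamination. The second has no parametric counterpart and can dominate.

## 5 Conclusion

We determined when a cluster with heterogeneous nuisances can be pooled at the parametric rate, and what can be achieved otherwise. Unknown smoothness costs a logarithm in one task but can cost a polynomial factor across many. Several questions remain open. We have not found the exact logarithmic factor beyond the threshold, or the risk at the breakdown point itself. It would also be useful to give $h_j$ and $g_j$ different exponents, since visible roughness in one of them might help to label a task.

## Appendix A. Roadmap of the proofs

Appendix B shows that a task which passes the screening contributes a bias of order at most $\min\{b_j,\lambda\sigma\}$. Appendix C constructs tasks whose apparent coefficient follows a prescribed path as the resolution increases. Appendix D randomizes that path so that two values of $\theta$ look alike at all resolutions simultaneously, and proves the main results. Appendix E contains two standard tools.

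Random smooth bumps are used as in Robins et al. (2009). Moment matching follows Lepski et al. (1999) and Cai and Low (2011), and a one-sided version appears in Carpentier et al. (2021). The new ingredients are the multiresolution martingale (3) and its alternating prior.

## Appendix B. Analysis of the estimator

The estimator is symmetric in the tasks, so we relabel them so that task $j$ has exponent $s_j$. Write $b_j=b_j(k)$, $\sigma=\sigma(k)$ and $\Pi=\Pi_k$. Let $A_j,V_j$ be the means of $\hat A_j,\hat V_j$, and let $B_j=A_j-\theta V_j$.

**Lemma B.1.**

1. $c_0\le V_j\le C$, $|B_j|\le Cb_j$, and $\operatorname{Var}\hat A_j+\operatorname{Var}\hat V_j\le C\sigma^2$.
2. $\hat A_j-\theta\hat V_j=B_j+\ell_j+\zeta_j$, where $\ell_j=n^{-1}\sum_i\nu_{ji}\varepsilon_{ji}$, $\mathbb E\zeta_j=0$ and $\mathbb E\zeta_j^2\le C(b_j/n+k/n^2)$.

*Proof.* Drop the index $j$. The kernel satisfies $\int K_k(x,x')\,dx'=1$ and $|K_k|\le Ck$, and it vanishes unless $x,x'$ share a cube. Taylor's theorem gives $\|f-\Pi f\|_\infty\le C\sqrt b$ for $f\in\{h,g,hg\}$.

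Put $S=Y-\theta T$, so that $\mathbb E[TS\mid X]=hg$. Expanding the differences gives
$$V=\mathbb E\nu^2+\|h-\Pi h\|_2^2,\qquad B=\langle h-\Pi h,\,g-\Pi g\rangle .$$
Each U-statistic has a first projection with second moment at most $C$, and a kernel with second moment at most $Ck$. Hoeffding's decomposition bounds its variance by $C(1/n+k/n^2)$. This proves part 1.

The linear term of $\hat A-\theta\hat V$ is the centered sample mean of
$$(T-\Pi h)(S-\Pi g)+\Pi(hg)-\Pi h\,\Pi g .$$
This differs from $\nu\varepsilon$ by at most $C\sqrt b$ in $L^2$. The degenerate term has variance at most $Ck/n^2$. This proves part 2. ∎

**Lemma B.2.** Let $Q=b_{\lceil(1/2-\kappa)m\rceil}$. There are a constant $C_1$ and an event $\mathcal E$, determined by the first halves, such that $\Pr(\mathcal E^c)\le C/\lambda^2$ and the following hold.

1. If $4C_1Q>\lambda\sigma$, then $|\hat\theta-\theta|\le6C_1Q$ on $\mathcal E$.
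2. Otherwise $|\tilde\theta-\theta|\le\lambda\sigma/2$ and $\sum_jw_j>m/2$ on $\mathcal E$, and
$$\mathbb E[\mathbf 1_{\mathcal E}w_jB_j^2]\le C\min\{b_j,\lambda\sigma\}^2\quad\text{for all }j.$$

*Proof.* Let $\theta_j^\circ=A_j/V_j$ and $Z_j=|\hat\theta_j^{\rm init}-\theta_j^\circ|$. Lemma B.1 gives $|\theta_j^\circ-\theta|\le C_1b_j$. Also
$$c_0Z_j\le|\hat A_j-A_j|+|\theta_j^\circ|\,|\hat V_j-V_j|,$$
so $\mathbb EZ_j^2\le C\sigma^2$. Let $\mathcal E$ be the event that at most $\kappa m$ tasks have $Z_j>\lambda\sigma/4$. Markov's inequality gives the probability bound.

More than $(1/2+\kappa)m$ tasks have $b_j\le Q$. On $\mathcal E$, more than half of the pilots therefore lie within $C_1Q+\lambda\sigma/4$ of $\theta$, and so does $\tilde\theta$. Since $|\hat\theta-\tilde\theta|\le\lambda\sigma$, part 1 follows.

In part 2 this distance is at most $\lambda\sigma/2$, so all of those tasks are kept. Any kept task satisfies $|\theta_j^\circ-\theta|\le3\lambda\sigma/2+Z_j$ on $\mathcal E$. Hence $w_j|B_j|\le C\min\{b_j,\lambda\sigma+Z_j\}$ on $\mathcal E$, which gives the last claim. ∎

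## Appendix C. A martingale of partially linear models

In this section $T,Y\in\{-1,1\}$. Densities are taken with respect to the uniform law on $[0,1]^d\times\{-1,1\}^2$.

Fix a smooth $\varphi$ supported in $[-1,1]^d$ with $\sum_{z\in\mathbb Z^d}\varphi(x-z)^2=1$. Take real resolutions $n\le k_1\le\dots\le k_q$, and write $\sigma_i=\sqrt{k_i}/n$. With independent Rademacher variables $\chi_{iz}$, set
$$\xi_i(x)=\sum_z\chi_{iz}\,\varphi(k_i^{1/d}x-z).$$
Then $\mathbb E\xi_i(x)=0$ and $\mathbb E\xi_i(x)^2=1$. At most $Ck_i$ signs affect $\xi_i$ on the unit cube, each on a set of volume at most $C/k_i$.

Fix directions $e_i\in\{-1,1\}$ and a *path* $t_0,\dots,t_q$, and put $a_i=e_i(t_i-t_{i-1})$. Subscripts now index steps rather than tasks. Starting from $h_0=\mu_0=0$, define
$$\begin{gathered}u_i=\sqrt{a_i}\,\sqrt{1-h_{i-1}^2}\;\xi_i,\qquad h_i=h_{i-1}+u_i,\qquad \mu_i=\mu_{i-1}+(t_i-e_i)u_i,\\ p_i=1+h_iT+\mu_iY+\{t_i(1-h_i^2)+h_i\mu_i\}TY .\end{gathered} \tag{3}$$
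We allow complex paths, with either choice of $\sqrt{a_i}$ and the principal branch of $\sqrt{1-h^2}$. Call a path *small* if $|t_0|<c_*$ and $\sum_i\sqrt{|a_i|}<c_*$, where $c_*$ is a sufficiently small constant. Let $F_i=\mathbb E\,p_i^{\otimes2n}$, the expectation being over the signs.

**Lemma C.1.** For small paths the following hold.

1. $(p_i)$ is a martingale with respect to $\xi_1,\xi_2,\dots$, and $\|p_i-p_{i-1}\|_\infty\le C\sqrt{|a_i|}$.
2. $F_q$ is a holomorphic function of the path.
3. Suppose the path is real, all $a_i\ge0$, and $\sum_i\sqrt{a_i}\,k_i^{s/d}<c_*$ for some $s\in[0,\bar s]$. Then every realization of $p_q$ satisfies (1) and Assumption 3.1, with coefficient $t_q$ and nuisances in $\mathcal H^s$.

*Proof.* The norm
$$\|f\|_{(k)}=\sum_{|\alpha|\le\lceil\bar s\rceil}k^{-|\alpha|/d}\|\partial^\alpha f\|_\infty/\alpha!$$
is submultiplicative and nonincreasing in $k$, and $\|\xi_i\|_{(k_i)}\le C$. If $\|h_{i-1}\|_{(k_i)}\le1/2$, the binomial series gives $\|(1-h_{i-1}^2)^{1/2}\|_{(k_i)}\le2$. For small $c_*$, induction therefore yields
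$$\|u_i\|_{(k_i)}\le C\sqrt{|a_i|}. \tag{4}$$
This gives the increment bound.

Given the past, $u_i$ has mean zero and $\mathbb Eu_i^2=a_i(1-h_{i-1}^2)$. So $h_i$ and $\mu_i$ are martingales, and the coefficient of $TY$ has conditional mean
$$(t_i-e_ia_i)(1-h_{i-1}^2)+h_{i-1}\mu_{i-1}.$$
Since $t_i-e_ia_i=t_{i-1}$, part 1 follows.

The function $F_q$ is holomorphic in $(t_0,\sqrt{a_1},\dots,\sqrt{a_q})$. It is even in each root because $\xi_i$ and $-\xi_i$ have the same law. Hence it is holomorphic in $(t_0,a_1,\dots,a_q)$, which proves part 2.

For part 3, put $g_q=\mu_q-t_qh_q$. Then
$$p_q=(1+h_qT)\{1+Y(t_qT+g_q)\}.$$
This is model (1) with coefficient $t_q$. For small $c_*$ both factors are positive and both conditional variances exceed $1/2$. By interpolation, the Hölder-$s$ norm of $f$ is at most $Ck^{s/d}\|f\|_{(k)}$. Applying this to each $u_i$, and using (4), gives $h_q,g_q\in\mathcal H^s$. ∎

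For real $|\tau|\le1/2$, let $p_*=1+\tau TY$, the law with coefficient $\tau$ and no nuisances. Define
$$\|F\|_\tau^2=\int|F|^2/p_*^{\otimes2n}.$$

**Lemma C.2.** Suppose a small path satisfies $|t_0-\tau|\le n^{-1/2}$ and $\sum_i\sqrt{|a_i|/\sigma_i}\le1$. Then
$$\|F_q\|_\tau\le C,\qquad \|F_q-F_{q-1}\|_\tau\le C|a_q|/\sigma_q .$$

*Proof.* Let $\gamma_i=\sqrt{|a_i|/\sigma_i}$. Since $\sigma_i$ is nondecreasing and at least $n^{-1/2}$,
$$\|p_i-p_{i-1}\|_\infty\le C\gamma_i\sqrt{\sigma_i},\qquad \|p_i-p_*\|_\infty\le C\sqrt{\sigma_i}. \tag{5}$$
For an independent copy $(p_i')$, set
$$W_i=\int(p_i-p_*)\overline{(p_i'-p_*)}\,/\,p_* .$$
This is a martingale with $|W_0|\le2/n$. Because $\int p_q=1$,
$$\|F_q\|_\tau^2=\mathbb E(1+W_q)^{2n}\le\mathbb E\exp(2n|W_q|).$$

Given the past, $W_i$ depends on at most $Ck_i$ signs. By (5), flipping one of them changes it by at most $C\gamma_i\sigma_i/k_i$. Since $\sigma_i^2/k_i=n^{-2}$, the bounded-differences inequality gives, for complex $z$,
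$$\mathbb E\big[\exp\operatorname{Re}\{z(W_i-W_{i-1})\}\mid\text{past}\big]\le\exp(C|z|^2\gamma_i^2/n^2).$$
Iterate this bound for the four values $z=\pm3n,\ \pm3n\sqrt{-1}$. For any complex $w$, one of them satisfies $\operatorname{Re}(zw)\ge2n|w|$. As $\sum_i\gamma_i^2\le1$, the first claim follows.

For the second claim assume $a_q\ne0$, and let
$$G(z)=\mathbb E\{p_{q-1}+z(p_q-p_{q-1})\}^{\otimes2n}.$$
For $|z|\le1/\gamma_q$ the same argument applies with $\gamma_q$ replaced by one, so $\|G(z)\|_\tau\le C$. The martingale property gives $G'(0)=0$. The maximum principle applied to $\{G(z)-G(0)\}/z^2$ yields $\|G(1)-G(0)\|_\tau\le C\gamma_q^2$. ∎

## Appendix D. Proof of main results

### D.1 Proof of Proposition 3.3

**Upper bound.** The case $r_{\rm lab}=1$ is trivial. Otherwise let $r=r_{\rm lab}$, so that $\sum_jI_j(r)=1$. Discard the tasks with $s_j=0$. For the others, use the smallest $k_j\in\mathcal G_n$ with $b_j(k_j)\le r$. Then $r^2/\sigma(k_j)^2\asymp I_j(r)$.

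Take weights $v_j\propto\sigma(k_j)^{-2}$ summing to one. By Lemma B.1, the estimator $\sum_jv_j\hat A_j/(\sum_jv_j\hat V_j\vee c_0)$ has mean absolute error at most
$$Cr+C\Big(\sum_j\sigma(k_j)^{-2}\Big)^{-1/2}\lesssim r .$$

**Lower bound.** Let $r=r_{\rm lab}/2$. Compare the uniform law, which has $\theta=0$, with the following alternative, which has $\theta=cr$.

If $k_j:=r^{-d/(2s_j)}\le n$, task $j$ has density $1+crTY$. Its $\chi^2$ divergence is $(1+c^2r^2)^{2n}-1\le Cc^2I_j(r)$.

Otherwise task $j$ follows the path $(0,cr)$ at resolution $k_j$, with $e_1=1$. Lemma C.1 gives the required smoothness, and Lemma C.2 with $\tau=0$ gives the same divergence bound. If $s_j=0$, the resolution can be arbitrarily large, so the divergence is arbitrarily small.

For small $c$, Lemma E.2 completes the proof. ∎

### D.2 Proof of Theorem 3.4: upper bound

Choose a constant $\lambda$ with $\Pr(\mathcal E^c)\le1/20$. In case 1 of Lemma B.2 we are done. In case 2, on $\mathcal E$, the projection interval contains $\theta$ and $\sum_jw_jV_j\ge c_0m/2$. Therefore
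$$|\hat\theta-\theta|\le\frac{4}{c_0m}\Big\{\Big|\sum_jw_j(\hat A_j-A_j)\Big|+\Big|\sum_jw_j(\hat V_j-V_j)\Big|+\sum_jw_j|B_j|\Big\}.$$
Given the first halves, the first two sums are centered and have variance at most $Cm\sigma^2$. Together with Lemma B.2, this gives
$$\mathbb E[\mathbf 1_{\mathcal E}|\hat\theta-\theta|]\le C\{\sigma/\sqrt m+M(k)\}.$$
Markov's inequality finishes the proof. ∎

### D.3 Proof of Theorem 3.4: lower bound

Write $R=R_{1/2+\kappa}$ and $j_*=\lceil(1/2+\kappa)m\rceil$, and note that $R\le C$. If $\sigma(\min\mathcal G_n)>R\sqrt m/3$, then $R\lesssim N^{-1/2}\le r_{\rm lab}$, and Proposition 3.3 suffices. Assume otherwise.

**Step 1: Resolutions.** Let $k^*$ be the largest element of $\mathcal G_n$ with $\sigma(k^*)\le R\sqrt m/3$. By (2), each $k\le k^*$ in $\mathcal G_n$ satisfies $M(k)\ge R/3$ or $b_{j_*}(k)\ge R/3$.

- *Case I.* If $M(k)\ge R/3$ for all such $k$, let $k_0=\min\mathcal G_n$.
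- *Case II.* Otherwise let $k_0$ be the largest such $k$ with $M(k)<R/3$. Then $b_{j_*}(k_0)\ge R/3$.

Put $k_l=2^{ld}k_0$ and $\sigma_l=\sigma(k_l)$, and define $L$ by $k_L=k^*$. The *active* levels are $0,\dots,L$ in Case I and $1,\dots,L$ in Case II. Each active level satisfies $M(k_l)\ge R/3$.

For a large constant $C_*$, set
$$\Lambda=\lceil C_*\log(2+NR^2)\rceil,\qquad r=R\Lambda^{-7},\qquad \rho_l=(1\wedge\sigma_l)\Lambda^{-3}.$$
The constants $C$ below do not depend on $C_*$. Since $k^*/n\le NR^2$, we have
$$L+1\le\Lambda,\qquad 2^\Lambda\ge R\sqrt N,\qquad \sigma_{L+1}>R\sqrt m/3 .$$
Also $r\le\rho_l$ if $l$ is active or $l=L+1$. The two hypotheses will be $\theta=r$ and $\theta=-r$.

**Step 2: Priors at an active level.** Fix an active $l$. Let $\mathcal J$ be the set of $j$ with $b_j(k_l)\wedge\sigma_l\ge R/6$. For $j\in\mathcal J$, put
$$H_j=\frac{b_j(k_l)\wedge\sigma_l}{2\Lambda^3},\qquad v_j=\frac{H_j}{\sum_{j'\in\mathcal J}H_{j'}} .$$
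Then $\sum_{\mathcal J}H_j\ge mR/(12\Lambda^3)$ and $8\Lambda^2r\le H_j\le\rho_l/2$.

Lemma E.1 gives signed measures $\psi_j=\psi_j^+-\psi_j^-$ on $[r,H_j]$. Each has total variation at most $8\Lambda^2r/H_j$ and agrees with $\delta_r-\delta_{-r}$ on polynomials of degree at most $\Lambda$. Define probability measures
$$\alpha_{l,+}\propto\delta_r+\sum_jv_j\psi_j^-,\qquad \alpha_{l,-}\propto\delta_{-r}+\sum_jv_j\psi_j^+ .$$
They have the same normalizing constant, which is at least one, and the same moments up to order $\Lambda$.

Say that a draw from the $j$th summand carries a *mark of rank $j$*. This has probability at most
$$8v_j\Lambda^2r/H_j\le96/(\Lambda^2m). \tag{6}$$

**Step 3: The prior on a task.** Given $\theta\in\{-r,r\}$, generate the tasks independently as follows.

1. Draw a fair sign $\omega$, and put $e_l=\omega(-1)^l$ and $\tau=\omega r$.
2. Independently at each active level, draw $e_lt_l$ from $\alpha_{l,\operatorname{sign}(e_l\theta)}$.
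3. In Case II set $t_0=\tau$. If $\tau\ne\theta$, give level $0$ a mark of rank $j_*$.
4. Set $t_{L+1}=\theta$, draw the fields $\xi_l$, and use the density $p_{L+1}$ from (3).

At an unmarked level, $t_l=\theta$. At a level with a mark of rank $j$,
$$0\le e_l(t_l-\theta)\le b_j(k_l)\Lambda^{-3}. \tag{7}$$
Because the directions alternate,
$$a_l=e_l(t_l-\theta)+e_{l-1}(t_{l-1}-\theta)\ge0 .$$

Now let the active coordinates range over the complex discs $|t_l|\le\rho_l$, which contain the supports of both priors. Then $|a_l|\le2\rho_l$, so
$$\sum_{l=1}^{L+1}\sqrt{|a_l|/(1\wedge\sigma_l)}\le\sqrt{2/\Lambda}.$$
Also $|t_0-\tau|\le2\rho_0\le n^{-1/2}$ in Case I, and $t_0=\tau$ in Case II. For large $C_*$, all these paths are small and satisfy the conditions of Lemma C.2.

**Step 4: The prior respects the profile.** Suppose every mark of a task has rank at least $j$. By (7), and since $b_j(k_{l-1})\le4^{\bar s}b_j(k_l)$,
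$$\sum_l\sqrt{a_l}\,k_l^{s_j/d}\le C\Lambda^{-1/2}<c_* .$$
By Lemma C.1, the nuisances of this task lie in $\mathcal H^{s_j}$. Sort the tasks by their smallest rank, with unmarked tasks last. This ordering satisfies Assumption 3.2 provided that, for every $j$, at most $j$ tasks carry a mark of rank at most $j$.

By (6), a task has such a mark at an active level with probability at most $96j/(\Lambda m)$. The empirical distribution function $\mathbb F$ of independent uniform variables satisfies $\Pr\{\sup_u\mathbb F(u)/u>x\}\le1/x$ (Daniels, 1945). Apply this with $x=20$, representing each task's smallest active rank by the quantile transform. With probability at least $0.95$, simultaneously for all $j$, at most $1920j/\Lambda\le\kappa j/2$ tasks have an active mark of rank at most $j$.

In Case II, for $m\ge m_0(\kappa)$, at most $(1+\kappa)m/2$ tasks are marked at level $0$, with probability at least $0.95$. These marks count only when $j\ge j_*$. For such $j$ the total is at most $(1/2+\kappa)m\le j$.

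Each prior therefore gives mass at least $0.9$ to $\mathcal U(\mathbf s)$.

**Step 5: The mixtures are close.** Condition on $\omega$, and write $\mathbb E_\theta$ for expectation over the path. The data of one task have density $f_\theta=\mathbb E_\theta F_{L+1}$.

First remove the last step. We have $\mathbb E_\theta|t_L-\theta|\le16\Lambda^2r$, so Lemma C.2 gives
$$\|f_\theta-\mathbb E_\theta F_L\|_\tau\le C\Lambda^2r/\sigma_{L+1}\le C\Lambda^{-5}m^{-1/2}. \tag{8}$$

The function $F_L$ of $(t_0,\dots,t_L)$ is the same under both hypotheses, and the coordinates are independent. We change their laws one at a time. With the other coordinates fixed, expand $F_L=\sum_{i\ge0}\Phi_it_l^i$. Lemmas C.1 and C.2 and Cauchy's estimate give $\|\Phi_i\|_\tau\le C\rho_l^{-i}$.

The two laws of $t_l$ have equal moments up to order $\Lambda$. For $i>\Lambda$, their $i$th moments differ by at most
$$2r^i+8\Lambda^2r\sum_jv_jH_j^{i-1}\le10\Lambda^2r(\rho_l/2)^{i-1}.$$
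One change therefore costs at most $C\Lambda^2(r/\rho_l)2^{-\Lambda}$. There are at most $\Lambda$ active levels, and $\rho_l\ge n^{-1/2}\Lambda^{-3}$. Hence
$$\|\mathbb E_rF_L-\mathbb E_{-r}F_L\|_\tau\le C\Lambda^6r\sqrt n\,2^{-\Lambda}\le C\Lambda^{-1}m^{-1/2}. \tag{9}$$

When $\theta=\tau$, the task is unmarked with probability at least $1/2$, so $f_\tau\ge p_*^{\otimes2n}/2$. By (8) and (9),
$$\int\big(\sqrt{f_r}-\sqrt{f_{-r}}\big)^2\le2\|f_r-f_{-r}\|_\tau^2\le\frac{C}{\Lambda^2m}.$$
By convexity, the bound survives averaging over $\omega$. For large $C_*$, Lemma E.2 gives $\mathfrak R(\mathcal U(\mathbf s))\ge r=R\Lambda^{-7}$. ∎

### D.4 Proof of Corollary 3.5

Take $\kappa=1/10$. Suppose $\Gamma=O(\sqrt m)$. At the default resolution, $\sigma(k)/\sqrt m\asymp N^{-1/2}$ and $M(k)\lesssim\Gamma/(m\sqrt n)$. For $j=\lceil0.4m\rceil$, monotonicity gives $c_j\le\Gamma/j=O(m^{-1/2})$. Eventually $c_j<1$, so $b_j(k)\le c_j/\sqrt n=O(N^{-1/2})$. Section D.2 gives the pooled rate.

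Conversely, suppose the risk is $O(N^{-1/2})$, and let $x=\sqrt N R_{0.6}\ge1$. By Theorem 3.4, $x/\log^7(2+x^2)$ is bounded, so $x$ is bounded. The minimizer in (2) satisfies $k\le x^2n$. Thus
$$xN^{-1/2}\ge M(k)\ge x^{-4\bar s/d}\,\Gamma/(m\sqrt n),$$
and $\Gamma\le x^{1+4\bar s/d}\sqrt m$. ∎

### D.5 Proof of Theorem 3.6

Eventually $k\le n$, so $\sigma=n^{-1/2}$. Let $x_j=\sqrt n\min\{b_j,\lambda\sigma\}$. Then $x_j\le\lambda$ and $x_j\le C\lambda^{1+2\bar s/d}c_j$, so
$$\sum_j(x_j+x_j^2)=o(\sqrt m).$$
In particular, all but $o(m)$ tasks have $b_j\le\sigma$. Hence $m^{-1}\sum_jb_j\to0$, and case 2 of Lemma B.2 applies with $\Pr(\mathcal E)\to1$.

**Screening.** On $\mathcal E$, a discarded task has $C_1b_j>\lambda\sigma/4$ or $Z_j>\lambda\sigma/4$. Therefore $\sum_j(1-w_j)=o_p(m)$. Lemma B.2 also gives
$$\sqrt{n/m}\sum_jw_j|B_j|=o_p(1),\qquad (n/m)\sum_jw_jB_j^2=o_p(1).$$

**Expansion.** Condition on the first halves. By Lemma B.1, the conditional variances of $\sqrt{n/m}\sum_jw_j\zeta_j$ and $\sqrt{n/m}\sum_j(1-w_j)\ell_j$ are $o_p(1)$. Consequently
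$$\sqrt{n/m}\sum_jw_j(\hat A_j-\theta\hat V_j)=\sqrt{n/m}\sum_j\ell_j+o_p(1).$$
Similarly, $m^{-1}\sum_jw_j\hat V_j=\Psi+o_p(1)$, and $\Psi\ge c_0$. So neither truncation in Stage 2 is active, with probability tending to one. The expansion follows.

**Studentization.** Let $\Omega=m^{-1}\sum_j\mathbb E[\nu_{j1}^2\varepsilon_{j1}^2]$, which lies in $[c_0^2,C]$. The products $\nu\varepsilon$ have bounded fourth moments. Lyapunov's theorem therefore applies, and Chebyshev's inequality gives $(n/m)\sum_j\ell_j^2=\Omega+o_p(1)$.

The bounds above, together with $n(\hat\theta-\theta)^2=O_p(1/m)$, show that
$$(n/m)\sum_j\{w_j(\hat A_j-\hat\theta\hat V_j)-\ell_j\}^2=o_p(1).$$
Thus $N\,\widehat{\rm SE}^2=\Omega/\Psi^2+o_p(1)$, and Slutsky's theorem completes the proof. ∎

### D.6 Proof of Theorem 3.7

The upper bounds follow from Theorem 3.4 with $\kappa=1/10$, taking $k\asymp n^2$ for $\mathbf s$ and $k\asymp n$ for $\mathbf s'$.

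For the lower bound take $\tau=t_0=0$, $e_1=1$ and $k_1=n^{5/3}$, so that $\sigma_1=n^{-1/6}$. Let $r=cn^{-5/12}$, and write $F(t)$ for $F_1$ along the path $(0,t)$.

Under the first prior, every task follows the path $(0,r)$. Since $\sqrt r\,k_1^{1/8}=\sqrt c$, this prior is supported on $\mathcal U(\mathbf s)$, with $\theta=r$.

Under the second prior $\theta=0$, and each task is uniform with probability $7/8$. Otherwise it follows the path $(0,8r,0)$ with $e_2=-1$. By Lemma C.2, we can take $k_2$ so large that $\|F_2-F_1\|_0\le1/n$. With probability tending to one, at most $m/4$ tasks follow this path, so the joint law lies in $\mathcal U(\mathbf s')$.

The function $F$ is holomorphic, with $\|F\|_0\le C$, on a disc of radius comparable to $\sigma_1$. Its constant and linear terms cancel in the combination below, so Cauchy's estimate gives
$$\big\|F(r)-\tfrac78F(0)-\tfrac18F(8r)\big\|_0\le Cr^2/\sigma_1^2=Cc^2n^{-1/2}.$$
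The second mixture has density at least $7/8$. The squared Hellinger distance per task is therefore at most $C(c^4/n+n^{-2})$. Since $m=n$, Lemma E.2 applies for small $c$ and large $n$. ∎

## Appendix E. Technical lemmas

**Lemma E.1.** Let $D\ge1$ be an integer, $r>0$ and $H\ge8D^2r$. There is a signed measure $\psi$ on $[r,H]$, of total variation at most $8D^2r/H$, such that $\int P\,d\psi=P(r)-P(-r)$ for every polynomial $P$ of degree at most $D$.

*Proof.* Let $S=\sup_{[-r,H]}|P|$. Markov's polynomial inequality gives $|P'|\le2D^2S/H$ on $[-r,H]$. Hence $P$ varies by at most $4D^2rS/H\le S/2$ on $[-r,r]$, and so $S\le2\sup_{[r,H]}|P|$. It follows that
$$|P(r)-P(-r)|\le(8D^2r/H)\sup_{[r,H]}|P| .$$
The Hahn–Banach and Riesz representation theorems give $\psi$. ∎

**Lemma E.2.** Suppose two priors make the tasks independent, fix $\theta$ at values $2r$ apart, and each give mass at least $0.9$ to $\mathcal C$. Let $f_j,f_j'$ be the marginal densities of the data of task $j$. If
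$$\sum_j\int\big(\sqrt{f_j}-\sqrt{f_j'}\big)^2\le1/100,$$
then $\mathfrak R(\mathcal C)\ge r$.

*Proof.* Squared Hellinger distance is subadditive over products, so the joint mixtures are within $1/10$ in total variation. The two error probabilities of any test therefore sum to at least $0.9$. If $\mathfrak R(\mathcal C)<r$, choosing the hypothesis nearer to a suitable estimator gives a test whose error probabilities are each at most $0.2$. This is a contradiction. ∎

## Appendix F. Extension to unknown designs

Enlarging the class preserves the lower bounds. The upper bound in Section D.2 uses only part 1 of Lemma B.1, so it suffices to verify that part.

**The case $\bar s\le1$.** Here $K_k(x,x')=k\,\mathbf 1\{x,x'\text{ share a cube}\}$, and $1\le\mathbb EK_k(X,X')\le C_0$. Hence $c_0\le V_j\le C$, and
$$|B_j|=\tfrac12\big|\mathbb E\big[K_k(X,X')\{h_j(X)-h_j(X')\}\{g_j(X)-g_j(X')\}\big]\big|\le Cb_j(k).$$
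The variance calculation is unchanged.

**General $\bar s$, for Corollary 3.5.** The condition $\Gamma=O(\sqrt m)$ forces $n\to\infty$. Choose $k\asymp n$ so that the piecewise polynomials have dimension at most $n/2$. Let $\mathsf M$ be the residual projection matrix for regression on these polynomials at the observed covariates. Following Donald and Newey (1994), use
$$\hat A_j=T^\top\mathsf MY/n,\qquad \hat V_j=T^\top\mathsf MT/n,$$
where $T$ and $Y$ now denote data vectors.

Since $\operatorname{tr}\mathsf M\ge n/2$, we have $c_0/2\le V_j\le C$. Since $\mathsf M$ annihilates piecewise polynomials,
$$|B_j|=|\mathbb E[h_j^\top\mathsf Mg_j]|/n\le Cb_j(k).$$
The matrix $\mathsf M$ is block diagonal over the cubes, so replacing one observation changes at most two blocks. Each block contributes at most $n^{-1}\sum_{i\in\text{cube}}(T_i^2+Y_i^2)$ in absolute value. The number of other observations in a given cube is binomial with bounded mean. The Efron–Stein inequality therefore bounds both variances by $C/n$.

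This is part 1 of Lemma B.1 with $c_0/2$ in place of $c_0$. ∎
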